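# Fitting a point set by a polygonal circle: a short proof by linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A translated and scaled unit circle of a norm $k_1$ is to be fitted to $n$ points in the plane so that the weighted sum of its $k_2$-distances to the points is minimal. For polyhedral norms $k_1$ and $k_2$, Körner, Brimberg, Juel and Schöbel showed that an optimal circle corresponds to a vertex of a certain tessellation of the parameter space. We give a short proof: the problem splits into finitely many linear programs, and an optimal vertex of the best one yields the required circle. For unit circles with $s$ and $t$ corners, the argument also lowers their bound on the number of candidates from $O(n^3s^3t^3)$ to $O(n^3(s+t)^3)$.

**Keywords** Circle location · Minisum · Polyhedral norms · Finite dominating set · Linear programming

**Mathematics Subject Classification** 90B85 · 90C05 · 90C26

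## 1 Introduction

In the *minisum circle location problem* one seeks a circle whose weighted sum of distances to given points is as small as possible. Brimberg et al. [2] showed that in the Euclidean plane it suffices to consider circles through two of the points. In [1] the Euclidean norm is replaced by an arbitrary one, and for polyhedral norms a *finite dominating set* (FDS) is found, that is, a finite set containing an optimal solution. Körner et al. [5, 6] then allowed one norm $k_1$ for the shape of the circle and another norm $k_2$ for the distances. The monograph of Körner [4] is devoted to this family of problems.

The main result of [6], its Theorem 2, concerns polyhedral $k_1$ and $k_2$. It says that the vertices of a tessellation $\mathcal T$ of the space of centers and radii form an FDS. The proof analyzes how two polygons can touch and writes the point-circle distance as the minimum of two families of auxiliary functions, some of which take the value $\infty$. Each family is studied on its own tessellation, and overlaying these gives cells on which the objective is concave. This is the only earlier proof known to us, although we have not examined the full texts of [4, 5].

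Our proof needs neither the contact analysis, nor the auxiliary functions, nor concavity. The idea is to keep the nearest points on the circle as unknowns. Once every given point is assigned to an edge of the circle, the problem is linear in the center, the radius and these unknowns jointly. A vertex of the resulting linear program cannot be moved in two opposite directions, and this forces three independent incidences between the circle and the data.

The tools are classical. Ward and Wendell [9] modeled polyhedral distances by linear programs. Using an optimal vertex to force incidences is familiar from least absolute deviation regression, whose linear programming form is treated by Wagner [8]. Brooks and Dulá [3] solved a nonconvex hyperplane fitting problem by finitely many linear programs. The cones and generating vectors used below come from [6].

Section 2 fixes the notation. The whole proof consists of two lemmas in Sect. 3 and Theorems 1 and 2 in Sect. 4. Section 5, which is not needed for it, recovers the concavity theorem of [6] and reduces the candidate set. Section 6 concludes.

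## 2 Problem statement and notation

We are given fixed points $A_1,\dots,A_n\in\mathbb R^2$, not all equal, with weights $w_i>0$, and two polyhedral norms $k_1,k_2$. Their unit balls $B_1$ and $B_2$ have vertices $E_1,\dots,E_s$ and $F_1,\dots,F_t$, numbered cyclically. Since $B_2$ is the convex hull of the $F_v$,

$$k_2(Z)=\min\Big\{\sum_v\beta_v:\ Z=\sum_v\beta_vF_v,\ \beta_v\ge0\Big\}.\tag{1}$$

A point $z=(X,r)$ of the half-space $H=\mathbb R^2\times[0,\infty)$ describes the circle $C(z)=\{Y:k_1(Y-X)=r\}$. The problem is

$$\min_{z\in H}\ f(z)=\sum_{i=1}^n w_id_i(z),\qquad\text{where}\quad d_i(z)=\min_{Y\in C(z)}k_2(Y-A_i).\tag{GP}$$

In $\mathbb R^3$ we put

$$a_i=(A_i,0),\qquad p_u=(-E_u,1),\qquad q_v=(F_v,0).$$

The tessellation $\mathcal T$ of [6] is the one induced by the cones

$$N_i(u,v)=a_i+\operatorname{cone}(p_u,q_v,q_{v+1}),\qquad M_i(u,v)=a_i+\operatorname{cone}(p_u,p_{u+1},q_v).$$

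Thus $H$ is divided into closed convex three-dimensional polyhedra, called *cells*, such that each cone either contains or avoids the interior of each cell. We use nothing else about $\mathcal T$. The set of all vertices of cells is denoted by $\operatorname{Ext}(\mathcal T)$.

The only result we quote for the main proof is the fundamental theorem of linear programming [7]: *a linear function that is bounded below on a nonempty polyhedron containing no line attains its minimum at a vertex.*

## 3 Point-circle distance

A *representation* of $z$ for $A_i$, using edge $u$, is an equation

$$z=a_i+\alpha p_u+\alpha'p_{u+1}+\sum_v\beta_vq_v,\qquad \alpha,\alpha',\beta_v\ge0.\tag{2}$$

Its *cost* is $\sum_v\beta_v$. Its *support* is the set of those vectors among $p_u,p_{u+1},q_1,\dots,q_t$ whose coefficient is positive.

**Lemma 1** *For $z\in H$, the $k_2$-distance from $A_i$ to the $u$-th edge of $C(z)$ is the least cost of a representation (2). Hence $d_i(z)$ is the least cost over all edges.*

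*Proof* Equation (2) says that $\alpha+\alpha'=r$ and that $Y=X+\alpha E_u+\alpha'E_{u+1}$ satisfies $Y-A_i=\sum_v\beta_vF_v$. These points $Y$ make up the $u$-th edge. Now apply (1). □

We call the sets

$$W_i(u)=\{a_i+\alpha p_u+\alpha'p_{u+1}:\alpha,\alpha'>0\},\qquad W_i(u,v)=\{a_i+\alpha p_u+\beta q_v:\alpha>0,\ \beta\in\mathbb R\}$$

*walls*. Each wall is a relatively open part of a plane. For $r>0$ the walls describe incidences:

- $z\in W_i(u)$ means that $A_i$ lies in the relative interior of the $u$-th edge of $C(z)$.
- $z\in W_i(u,v)$ means that the corner $X+rE_u$ lies on the line $A_i+\mathbb RF_v$.

**Lemma 2** *Let $S$ be the support of a representation (2) of $z=(X,r)$, where $r>0$. If $h\in\mathbb R^3$ is parallel to every wall containing $z$, then $h\in\operatorname{span}S$.*

*Proof* Since $r>0$, the set $S$ contains some $p_j$. We may assume $\operatorname{span}S\ne\mathbb R^3$.

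- If $S$ contains some $q_v$, then $\operatorname{span}S=\operatorname{span}(p_j,q_v)$. So $z\in W_i(j,v)$, and $h\in\operatorname{span}S$.
- If $S=\{p_u,p_{u+1}\}$, then $z\in W_i(u)$, and $h\in\operatorname{span}S$.
- If $S=\{p_j\}$, then $z\in W_i(j,1)\cap W_i(j,2)$. So $h\in\operatorname{span}(p_j,q_1)\cap\operatorname{span}(p_j,q_2)=\operatorname{span}S$. □

## 4 Properties of optimal solutions

**Theorem 1** *For polyhedral norms $k_1,k_2$, Problem (GP) has an optimal solution with positive radius that lies on three walls with linearly independent normals.*

*Proof* Assign an edge $u_i$ to each $A_i$ and consider the following linear program. The variables are $z$ and, for each $i$, the coefficients of a representation (2) of $z$ for $A_i$ using edge $u_i$. The objective is the weighted sum of the $n$ costs.

The program is feasible and its objective is nonnegative. Its feasible set contains no line, because the coefficients are nonnegative and determine $z$. Hence it has an optimal vertex. Take an assignment with the least optimal value, and an optimal vertex for it, with circle $z=(X,r)$ and supports $S_1,\dots,S_n$. By Lemma 1, $z$ is optimal for (GP). Moreover $r>0$, since any circle through $X$ and a fixed point $A_j\ne X$ is strictly better than the single point $X$.

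We claim that

$$\operatorname{span}S_1\cap\dots\cap\operatorname{span}S_n=\{0\}.\tag{3}$$

Indeed, let $h$ lie in this intersection. For each $i$, write $h$ as a linear combination of $S_i$ and add $\pm\varepsilon$ times this combination to the $i$-th representation. Only positive coefficients change. For small $\varepsilon>0$ we therefore get two feasible solutions, with circles $z\pm\varepsilon h$, whose midpoint is our vertex. Thus $h=0$.

By (3) and Lemma 2, no nonzero vector is parallel to all walls containing $z$. Hence their normals span $\mathbb R^3$. □

Theorem 1 is an incidence property of the kind stated in [6, Lemma 11]. The main result of [6] follows from it.

**Theorem 2** (Körner et al. [6]) *For polyhedral norms $k_1,k_2$, the set $\operatorname{Ext}(\mathcal T)$ contains an optimal solution of (GP).*

*Proof* Every point of a wall lies on the boundary of one of the cones. For $W_i(u)$ take $M_i(u,1)$. For $W_i(u,v)$ take $N_i(u,v)$ or $N_i(u,v')$, where $F_{v'}=-F_v$. So no wall meets the interior of a cell.

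Let $z$ be the solution from Theorem 1 and let $\Gamma$ be a cell containing it. The plane of a wall through $z$ contains no interior point $y$ of $\Gamma$, for otherwise the segment $(z,y]\subseteq\operatorname{int}\Gamma$ would meet the wall near $z$. Hence $\Gamma$ has three supporting planes at $z$ with independent normals, and $z$ is a vertex of $\Gamma$. □

The $s^n$ linear programs occur only in the proof. To solve (GP) we proceed as follows:

1. Intersect the planes of every three walls with independent normals.
2. Evaluate $f$ at each resulting point with $r>0$.
3. Return the best of these points.

There are at most $ns(t+1)$ walls. By Lemma 1, computing one distance $d_i(z)$ takes a number of operations that depends only on the norms. Theorem 1 therefore also gives the bounds obtained in [6, Lemma 10 and Theorem 3].

**Theorem 3** *For polyhedral norms $k_1,k_2$, this procedure solves (GP) by testing $O((nst)^3)$ points. For fixed norms it takes $O(n^4)$ arithmetic operations.*

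**Example 1** In [6, Example 1] we have $k_1=\ell_\infty$ and $k_2=\ell_1$, and the square with center $(x,y)=(8,8)$ and radius $8$ is reported to be optimal. Its corner $(0,16)$ lies on the horizontal line through $A_3=(-2,16)$ and on the vertical line through $A_4=(0,17)$. Its corner $(16,16)$ lies on the vertical line through $A_5=(16,20)$. The corresponding walls lie in the planes $y+r=16$, $x-r=0$ and $x+r=16$, which determine the square.

## 5 Further consequences

### Concavity on cells

We did not use concavity, but it follows from the same perturbation.

**Theorem 4** ([6, Theorem 1]) *For polyhedral norms $k_1,k_2$, the distance $d_i$ is concave on each cell $\Gamma\subseteq H$ of the tessellation induced by the cones with apex $a_i$.*

*Proof* Let $z\in\operatorname{int}\Gamma$ and take a cheapest representation of $z$ for $A_i$. As in the proof of Theorem 2, $z$ lies on no wall with index $i$. So none of the three cases in the proof of Lemma 2 occurs, and the support spans $\mathbb R^3$. Perturbing the coefficients as before gives, for every $h$ and all sufficiently small $\varepsilon>0$,

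$$d_i(z+\varepsilon h)+d_i(z-\varepsilon h)\le2d_i(z).\tag{4}$$

The function $d_i(X,r)=\min_{Z\in\partial B_1}k_2(X+rZ-A_i)$ is continuous. If it fell below its chord on a segment in $\operatorname{int}\Gamma$, then (4) would fail at the last point of the segment where the shortfall is largest. Hence $d_i$ is concave on $\operatorname{int}\Gamma$, and by continuity on $\Gamma$. □

### A smaller candidate set

Call $(u,v)$ *matched* if some nonzero linear functional is maximized over $B_1$ at $E_u$ and over $B_2$ at $F_v$. There are at most $2(s+t)$ matched pairs, by the counting argument familiar from Minkowski sums of polygons. Namely, the outer normals at the vertices divide the circle of directions into $s$ closed arcs for $B_1$ and $t$ closed arcs for $B_2$. A pair is matched when its two arcs meet, and then one arc contains the initial point of the other. Each of the $s+t$ initial points lies in at most two arcs of the other family.

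Let $\mathcal P$ consist of the planes of all walls $W_i(u)$ and of the walls $W_i(u,v)$ with $(u,v)$ matched. Then $|\mathcal P|\le n(3s+2t)$.

**Theorem 5** *For polyhedral norms $k_1,k_2$, some optimal solution of (GP) is the only common point of three planes of $\mathcal P$. These planes thus yield an FDS of size $O(n^3(s+t)^3)$.*

*Proof* Take the vertex from the proof of Theorem 1. Each $S_i$ is linearly independent, since a dependence would allow a perturbation in both directions with $z$ fixed. By (3), it suffices to show that $a_i+\operatorname{span}S_i$ is an intersection of planes of $\mathcal P$ whenever $|S_i|\le2$. For $S_i=\{p_u,p_{u+1}\}$ this is clear. For $S_i=\{p_u\}$ use the planes of $W_i(u-1)$ and $W_i(u)$.

There remains $S_i=\{p_u,q_v\}$. Here $X+rE_u=A_i+\beta F_v=:Y$, and $\beta=d_i(z)>0$ by optimality. The interior of $K=A_i+\beta B_2$ misses $C(z)$, so it lies either inside or outside $D=X+rB_1$. In the first case, a line supporting $D$ at $Y$ supports $K$ from the same side, and $(u,v)$ is matched. In the second case, a line through $Y$ separates $K$ from $D$, and $(u,v')$ is matched, where $F_{v'}=-F_v$. In both cases $a_i+\operatorname{span}S_i\in\mathcal P$. □

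## 6 Conclusion

For polyhedral norms, the finite dominating set theorem of [6] follows from the existence of optimal vertices in linear programming.

The derivation of (3) does not depend on the dimension, which bears on the extension suggested in [6, Sect. 6]. For polyhedral norms in $\mathbb R^m$, replace the two ends of an edge in (2) by the vertices of a facet. Then Lemma 1 and (3) hold with the same proofs. At most $m+1$ of the subspaces in (3) already intersect in $\{0\}$. So some optimal solution is the only common point of at most $m+1$ flats $a_i+\operatorname{span}S$, with each $S$ a subset of the vectors $p_u,q_v$. For fixed $m$ and fixed norms this gives an FDS of size $O(n^{m+1})$. Our argument does not cover norms that are not polyhedral.
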